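# When Is the Bootstrap Calibrated in Rare-Event Estimation? A Reversal of the Light versus Heavy Tail Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be the probability that a sum of $n$ i.i.d. inputs exceeds a high level, and suppose the input law is known only through $N$ observations. Experiments of Huang, Lam and Liu suggest that percentile bootstrap intervals for $p$ are dependable under light tails and fragile under heavy tails. We ask which inputs are really the hardest for the bootstrap. For regularly varying tails with finite variance, its confidence limits have asymptotically correct coverage exactly when $N\gg n/p$. For Gaussian inputs any $N\to\infty$ suffices, however large $n$ is. Exponential-type tails can be far worse than both. We find their exact threshold $N=p^{-\kappa+o(1)}$, where $\kappa$ can be arbitrarily close to 2. Finally, the data size that suffices for all inputs is exactly $N\gg n/(p^2\log(1/p))$.

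## 1. Introduction.

When a stochastic model is driven by a distribution fitted to data, its output inherits the error of the fit. The bootstrap is a standard way to measure this input uncertainty [3]. Huang, Lam and Liu [9] studied input uncertainty for the rare-event probability $p=P(X_1+\dots+X_n>nb)$. They proved that truncating the input tail is much more damaging for heavy tails than for light ones.

Their bootstrap experiments pointed the same way. Intervals covered well with a hundred Gaussian observations and poorly with a million Student's $t$ observations. They therefore proposed testing the data for a heavy tail and, if one is found, collecting well over $n/p$ observations.

Coverage is a different property from accuracy, and the theorems in [9] concern accuracy. This leads to two questions:

1. *For a given input law, how much data does the bootstrap need to attain its nominal coverage?*
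2. *Which inputs need the most, and what data size, expressed through $n$ and $p$ alone, is enough for all of them?*

The requirement turns out not to be monotone in tail heaviness. For standard exponential inputs, any $N\to\infty$ works if $1<b<2$. If $b>2$, one needs $e^{(b-2)n+o(n)}$ observations, which is exponentially more than $n/p$ once $b>e$.

The reason lies in the function $g(x)=P(X_2+\dots+X_n+x>nb)$. To estimate $p=Eg(X)$, the data must reach the values that carry the mean of $g(X)$. To assess the error, they must reach the values that carry its variance. Under a heavy tail $g$ is nearly an indicator, so the two regions coincide. Under an exponential tail the first lies at distance $O(1)$ from the origin, while the second can lie at distance of order $n$.

Several earlier works are related. The difficulty that an empirical moment generating function has finite variance on only half of its domain is well known [8, 14]. Ben Arous, Bogachev and Molchanov [4] established distinct thresholds for the law of large numbers and the central limit theorem for sums of random exponentials, with stable limits in between. Rohwer, Angeletti and Touchette [14] drew consequences for error bars on rate functions. These works concern transforms. We treat the probability itself, a polynomial of degree $n$ in the input law, at any relative growth of $n$ and $N$. In particular, our stable index changes with $n^{-1}\log N$, which produces the threshold.

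Once the problem is reduced to a sample mean, its behavior is the one found by Mammen [12] in the Gaussian case and by Athreya [1] and Knight [11] in the stable case. The worst-case result needs an analogue, for arbitrary i.i.d. inputs, of a theorem of Keller and Klein [10] on Boolean halfspaces. The relative-error results in [13, 15] concern bootstrap approximations to tail probabilities, rather than the coverage of intervals for those probabilities.

Section 2 states the results, Section 3 compares the data requirements, and the appendix gives the proofs. All limits are taken as $n\to\infty$ with $N=N_n\to\infty$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$, and $\Rightarrow$ for weak convergence. The constant $C$ may change from line to line.

## 2. Setting and Theory.

Let $X,X_1,X_2,\dots$ be i.i.d. with law $F$ and tail $\bar F=1-F$, and let $S_n=X_1+\dots+X_n$. For a law $G$, put $p(G)=G^{*n}((\gamma,\infty))$, and write $p=p(F)$. In Sections 2.1 and 2.2, $F$ is fixed with mean $\mu$, and $\gamma=nb$ with $b>\mu$.

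The data are $X_1,\dots,X_N$. Let $X_1^*,\dots,X_N^*$ be a resample drawn with replacement, let $F^*$ be its empirical law, and let $p^*=p(F^*)$. We write $P^*$ for probability given the data. The symbols $P$, $o_P$ and $O_P$ refer to the data and resample jointly.

Let $q(\beta)=\inf\{x:P^*(p^*\le x)\ge\beta\}$. Apart from Monte Carlo error, the interval used in [9] is $[q(\eta),q(1-\eta)]$. We call the bootstrap **calibrated** if
$$P(p\le q(\beta))\to\beta\qquad\text{for every }\beta\in(0,1).$$
Put $U=P^*(p^*<p)$. Since $\{p\le q(\beta)\}=\{U<\beta\}$, calibration means that $U$ is asymptotically uniform. Throughout,
$$g(x)=P(S_{n-1}+x>\gamma),\qquad v=\operatorname{Var}g(X).$$

### 2.1. Heavy-Tailed Case.

Suppose that $EX^2<\infty$ and
$$\bar F(x+K\sqrt x)\sim\bar F(x)\ \ (x\to\infty)\ \text{ for every }K>0,\qquad p\sim n\bar F(n(b-\mu)).\tag{1}$$
Given finite variance, (1) holds for regularly varying tails, the lognormal law, and Weibull laws with shape below $1/2$ [7, Corollary 2.1 and Section 8].

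**Theorem 1 (Calibration for heavy tails).** *Assume $EX^2<\infty$ and (1), and let $Np/n\to\Lambda\in[0,\infty]$.*

1. *If $\Lambda=\infty$, the bootstrap is calibrated.*
2. *If $0<\Lambda<\infty$, then $\limsup P(p\le q(\beta))\le1-e^{-\Lambda}$ for every $\beta<1$. For non-integer $\Lambda$, we have $U\Rightarrow P(J'<\Lambda\mid J)$, where $J$ is Poisson($\Lambda$) and $J'$ is Poisson($J$) given $J$.*
3. *If $\Lambda=0$ and $\bar F$ is regularly varying, then $U\to1$ in probability.*

*In particular, for regularly varying $\bar F$, the bootstrap is calibrated if and only if $N\gg n/p$.*

### 2.2. Light-Tailed Case.

Let $\psi(\theta)=\log Ee^{\theta X}$, $\mathcal D=\{\psi<\infty\}$ and $I(x)=\sup_\theta\{\theta x-\psi(\theta)\}$. Assume that $F$ is non-lattice, that $0\in\mathcal D^\circ$, and that $\psi'(\theta^*)=b$ for some $\theta^*\in\mathcal D^\circ$. Then $p=e^{-nI(b)+o(n)}$.

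**Theorem 2 (Calibration at every growth rate).** *If $2\theta^*\in\mathcal D^\circ$, the bootstrap is calibrated for every sequence $N\to\infty$.*

This covers Gaussian inputs and Weibull inputs with shape above 1. It agrees with the observation in [9] that Gaussian intervals cover well even when they are thousands of times wider than $p$.

Now suppose the tail is of exponential type, meaning that for some $\lambda>0$,
$$\bar F(x+y)/\bar F(x)\to e^{-\lambda y}\quad(x\to\infty)\qquad\text{for every }y.\tag{2}$$
Examples include the gamma and inverse Gaussian laws.

To describe the limit, fix $\alpha\in(1,2)$. Let $\Pi=\{y_k\}$ be a Poisson process on $(0,\infty)$ with intensity $\nu(dy)=\alpha y^{-\alpha-1}dy$, and let $W_k$ be independent Poisson(1) marks. Define
$$Z=\lim_{\epsilon\downarrow0}\Big(\sum_{y_k>\epsilon}W_ky_k-\int_\epsilon^\infty y\,\nu(dy)\Big),\qquad U_\alpha=P(Z<0\mid\Pi).$$
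The limit exists almost surely, because the contributions below 1 are independent and centered with finite total variance.

**Theorem 3 (Exact threshold for exponential-type tails).** *Assume (2) and $\lambda/2<\theta^*<\lambda$. Put $b_0=\psi'(\lambda/2)$.*

1. *The bootstrap is calibrated if and only if $\liminf n^{-1}\log N\ge\lambda(b-b_0)$.*
2. *Suppose $n^{-1}\log N\to\lambda s$ with $0\le s<b-b_0$. Define $\theta$ by $\psi'(\theta)=b-s$, and put $\alpha=\lambda/\theta\in(1,2)$. Then $U\Rightarrow U_\alpha$. Moreover $EU_\alpha=1/\alpha$, and for every $\epsilon>0$ and all sufficiently small $\eta$,*
$$P(U_\alpha>1-\eta)\ge\eta^{\alpha-1+\epsilon}.\tag{3}$$

Below the threshold, the error is in the dangerous direction. By (3), an upper limit meant to fail with small probability $\eta$ fails far more often. Markov's inequality also gives, at every level,
$$\limsup P(p\le q(1-\eta))\le(1-1/\alpha)/\eta.\tag{4}$$
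In terms of $p$, the threshold is $N=p^{-\kappa+o(1)}$ with $\kappa=\lambda(b-b_0)/I(b)$.

**Example 1.** For the standard exponential law, $\theta^*=1-1/b$, $b_0=2$ and $I(b)=b-1-\log b$. Theorem 2 applies when $b<2$ and Theorem 3 when $b>2$. We have $\kappa>1$ exactly when $b>e$.

For $b>e$, take $N$ to be $n/p$ times any subexponential factor. Then $\alpha=1+1/\log b$, so
$$P(p^*<p)\to\frac{\log b}{1+\log b}>\frac12.$$
By (4), the limiting coverage of the 95% interval at this data size tends to zero as $b\to\infty$.

**Example 2.** Fix $t\in(1/2,1)$. Let $X$ be a standard exponential plus $A$ times an independent Bernoulli($e^{-tA}$) variable, and let $b=\psi'(t)$. As $A\to\infty$, we have $b\sim A/2$, while $b_0$ and $\psi(t)$ stay bounded. Hence $\kappa\to1/t$. Fixed light-tailed laws therefore attain exponents arbitrarily close to 2.

### 2.3. Arbitrary Inputs.

We now let $F$ and $\gamma$ vary with $n$, subject only to
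$$e^{-An}\le p\le A/n\qquad\text{for a constant }A.\tag{5}$$
This includes every fixed law with finite variance, $\gamma=nb$, $b>\mu$ and $\bar F(b)>0$. Indeed $p\ge\bar F(b)^n$, and Chebyshev's inequality gives the upper bound.

**Theorem 4 (The distribution-free data size).** *Fix a sequence $p=p_n$ satisfying (5). The bootstrap is calibrated for every sequence $(F_n,\gamma_n)$ with these probabilities if and only if*
$$N\gg\frac{n}{p^2\log(1/p)}.$$
*If instead $Np^2\log(1/p)/n\to0$, there is such a sequence, with each $F_n$ supported on at most three points, for which $P(p\le q(\beta))\to0$ for every $\beta<1$.*

The logarithm comes from the following inequality.

**Lemma 1 (Variance of the first projection).** *For every $F$, $n$ and $\gamma$ with $p>0$,*
$$1+\frac{nv}{p^2}\ge\frac1{600}\min\{\log(1/p),\,n\}.$$

Keller and Klein [10, Theorem 1.1] proved the corresponding lower bound for arbitrary weighted sums of fair random signs. Lemma 1 has equal weights but an arbitrary input law, and its proof is different.

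## 3. From Calibration to Data Requirements.

Table 1 collects the results.

**Table 1.** Data size needed for calibration.

| Input | Requirement |
|---|---|
| Light-tailed with $2\theta^*\in\mathcal D^\circ$ | $N\to\infty$ |
| Regularly varying with finite variance | $N\gg n/p$ |
| Exponential type with $\lambda/2<\theta^*<\lambda$ | $N\ge p^{-\kappa+o(1)}$, where $\kappa$ can approach 2 |
| Worst case under (5) | $N\gg n/(p^2\log(1/p))$ |

There are two practical consequences.

- **The rule $N\gg n/p$ guarantees accuracy but not coverage.** Under (5), Lemma 3 and the bound $nv\le p$ below show that it gives $p^*/p\to1$ in probability for every input. The interval can therefore be close to $p$ and still miss it with probability tending to one.
- **No diagnostic of the input tail alone can determine whether the bootstrap is calibrated.** The same exponential data give calibrated limits for $b<2$ and can give uncalibrated ones for $b>2$.

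For $2\theta^*=\lambda$, for lattice light tails, and for Weibull shapes in $[1/2,1)$, we obtain the sufficient condition of Theorem 4 but no exact threshold. In Theorem 3, undercoverage is proved at all sufficiently high confidence levels, and at any given level when $\alpha$ is near 1. We do not prove it for every pair $(\alpha,\eta)$.

## Appendix A. Proofs.

Write $F^*=\sum_jw_j\delta_{X_j}$. The vector $Nw$ is multinomial and independent of the data, and
$$E\sum_jw_j^2\le2/N,\qquad E\sum_jw_j^3\le5/N^2.$$
Consequently, for any square-integrable function $y$,
$$\operatorname{Var}\sum_{i\le N}y(X_i^*)\le2N\operatorname{Var}y(X).\tag{6}$$

We first record the standard Gaussian argument (cf. [12]). We then give two linearizations of $p^*$, one for $N\gg n^2$ and one for light tails at any $N$.

**Lemma 2 (Gaussian criterion).** *Suppose the variables $Y_i=y_n(X_i)$, $i\le N$, are centered, have variance $1/N$, and satisfy Lindeberg's condition. Put $T^*=\sum_iy_n(X_i^*)$. Then $T^*\Rightarrow\mathcal N(0,2)$. If also $p^*-p=D(T^*+o_P(1))$ for a random $D>0$, the bootstrap is calibrated.*

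*Proof.* Lindeberg's condition gives $T=\sum Y_i\Rightarrow\mathcal N(0,1)$. It also gives $\sum Y_i^2\to1$ and $\max|Y_i|\to0$ in probability. The Berry–Esseen theorem, applied given the data, yields
$$\sup_x|P^*(T^*-T\le x)-\Phi(x)|\to0\quad\text{in probability},$$
where $\Phi$ is the standard normal distribution function. This proves the first claim. It also gives $U=\Phi(-T)+o_P(1)$, which proves the second. $\square$

### A.1. Linearization for Large Data Sizes.

Put $\Delta=\sum_{i\le N}(g(X_i^*)-p)$.

**Lemma 3 (Linearization).** *Suppose $N\gg n^2$, and write $(N/n)(p^*-p)=\Delta+R$.*

1. *For arbitrary $(F_n,\gamma_n)$, we have $R=O_P(1)$ if $np=O(1)$, and $R=o_P(1)$ if $np\to0$.*
2. *For fixed $F$ and $t>0$ with $\psi(2t)<\infty$, we have $R=O_P(nB)$, where $B=e^{n\psi(t)-t\gamma}$.*

*Proof.* Condition on weights with $\sum w_j^2\le K/N$ and $\sum w_j^3\le K/N^2$. The excluded weights have probability at most $7/K$, so it suffices to prove the bounds for each fixed $K$. Put $h=Kn^2/N\to0$.

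Let $f(x)=1\{x_1+\dots+x_n>\gamma\}$. Then $p^*$ is the average of $f(X_{i_1},\dots,X_{i_n})$ over index tuples with weights $w_{i_1}\cdots w_{i_n}$. Call a tuple *tied* if an index repeats. Tied tuples have total weight at most $h$.

Write $f(x)=p+\sum_k(g(x_k)-p)+r(x)$. Let $\delta_k$ be the variance of the $k$th canonical kernel in the Hoeffding decomposition of $f$. Then $\delta_1=v$ and $\sum_k\binom nk\delta_k\le p$, so
$$nv\le p.\tag{7}$$
For two untied tuples sharing $m$ indices, the covariance of the values of $r$ is $\zeta_m=\sum_{k\ge2}\binom mk\delta_k$. It satisfies
$$\zeta_m\le\frac{m(m-1)}{n(n-1)}\,p,\qquad \zeta_m\le E\big[P(S_n>\gamma\mid X_1,\dots,X_m)^2\big].\tag{8}$$

Expanding $f$ on the untied tuples gives $(n/N)R=R_1+R_2+R_3+R_4$, with the following terms.

- $R_1$ is $-p$ times the weight of the tied tuples, so $|R_1|\le hp$.
- $R_2=\sum_j(c_j-nw_j)(g(X_j)-p)$, where $c_j$ is the weight of the untied tuples containing $j$. For large $n$, $0\le nw_j-c_j\le nw_j(h+nw_j)\le2nw_j\sqrt h$. Hence $ER_2^2\le4h^2v$.
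- $R_3$ is the weighted sum of $r$ over untied tuples. Pairs of these sharing $m$ indices have weight at most $h^m/m!$, so $ER_3^2\le\sum_{m\ge2}\zeta_mh^m/m!$.
- $R_4\ge0$ is the weighted sum of $f$ over tied tuples.

Note that $Nh/n=Kn$.

*Part 2.* Use $f(x)\le e^{t(\sum x_k-\gamma)}$, and put $\chi=e^{\psi(2t)-2\psi(t)}$. Then $p\le B$, $v\le\chi B^2$ and $\zeta_m\le\chi^mB^2$. Thus $R_1$, $R_2$ and $R_3$ are $O_P(hB)$. Also
$$R_4\le n^2e^{-t\gamma}\Big(\sum_jw_j^2e^{2tX_j}\Big)\Big(\sum_jw_je^{tX_j}\Big)^{n-2}.$$
The first sum is $O_P(1/N)$ and the second is $e^{\psi(t)}(1+O_P(N^{-1/2}))$. Since $n/\sqrt N\to0$, we get $R_4=O_P(hB)$.

*Part 1.* By (7) and (8), $(N/n)(R_1+R_2+R_3)=O_P(np+\sqrt{np})$. It remains to bound $R_4$.

Tuples in which an index occurs three or more times have weight at most $Kn^3/N^2=o(n/N)$. Among the others, those with exactly $m$ doubled indices have weight at most $h^m/m!$. For each of them, $f$ has expectation
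$$p_m=P(S_k+X_1+\dots+X_m>\gamma),\qquad k=n-m\ge n/2.$$
Let $H$ be the empirical law of $X_1,\dots,X_k$. Since $m$ uniform draws from $k\ge m$ indices are distinct with probability at least $m!/m^m\ge e^{-m}$,
$$p_m\le e^m\,E\,H^{*m}((\gamma-S_k,\infty)).$$

Fix $M\ge6$ and put $\xi=\sup_x(\bar H(x)-M\bar F(x))\ge0$. Replacing the factors $H$ by $F$ one at a time gives
$$H^{*m}((x,\infty))\le M^mF^{*m}((x,\infty))+2M^{m-1}\xi\qquad\text{for all }x.$$
In terms of the order statistics $V_{(j)}$ of $k$ uniforms, $k\xi\le\max_j(j-MkV_{(j)})_+$. Moreover
$$P\big(V_{(j)}<j/(Mk)\big)\le\binom kj\Big(\frac j{Mk}\Big)^j\le(e/M)^j.$$
Therefore $kE\xi\le\sum_jj(e/M)^j\le4e/M$, and so $p_m\le(eM)^m\big(p+16e/(M^2n)\big)$. Summing over $m\ge1$, for large $n$,
$$(N/n)ER_4\le CK(Mnp+1/M)+o(1),$$
with $C$ absolute. Take $M=6$ when $np=O(1)$. When $np\to0$, let $n\to\infty$ and then $M\to\infty$. $\square$

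**Corollary 1.** *If $np=O(1)$ and $Nv\to\infty$, the bootstrap is calibrated.*

*Proof.* By (7), $N\gg n^2$. The variables $(g(X_i)-p)/\sqrt{Nv}$ tend uniformly to zero, so they satisfy Lindeberg's condition. Apply Lemmas 3 and 2. $\square$

**Proof of Theorem 1.** Put $d=n(b-\mu)$. Finite variance gives $np\sim n^2\bar F(d)\to0$. By Bonferroni's inequality,
$$P\big(S_n>nb,\ \max_{i\le n}X_i>d\big)\ge n\bar F(d+K\sqrt n)\,P(S_{n-1}\ge n\mu-K\sqrt n)-n^2\bar F(d)^2.$$
Let $n\to\infty$ and then $K\to\infty$. By (1) and Chebyshev's inequality, the two events on the left and their intersection all have probability $\sim p$. Their symmetric difference therefore has probability $o(p)$.

Applying the argument for (7) to the difference of their indicators gives
$$\operatorname{Var}\big(g(X)-F(d)^{n-1}1\{X>d\}\big)=o(p/n).\tag{9}$$
Hence $v\sim p/n$, and Corollary 1 proves part 1.

For part 2, let $J_n$ and $J_n^*$ count the values above $d$ in the data and in the resample. Since $N\gg n^2$, Lemma 3, (6) and (9) give
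$$(N/n)(p^*-p)=J_n^*-\Lambda+o_P(1).$$
Now $J_n\Rightarrow J$, and $J_n^*$ is Binomial$(N,J_n/N)$ given the data. This gives the limit of $U$. For any $\Lambda\in(0,\infty)$, the event $J_n=0$ has limiting probability $e^{-\Lambda}$, and on it $U=1-o_P(1)$.

For part 3, fix $\epsilon>0$. Regular variation gives $N\bar F(\epsilon n)\to0$. With probability tending to one, $F^*$ is then supported below $\epsilon n$, has mean within $(b-\mu)/2$ of $\mu$, and has variance at most a constant $\sigma^2$.

Bennett's inequality bounds the probability that a sum of $n$ i.i.d. centered variables, each at most $y$ and of variance at most $\sigma^2$, exceeds $x$ by $(en\sigma^2/(xy))^{x/y}$. Taking $x=d/2$ and $y=2\epsilon n$ gives
$$p^*\le(C_\epsilon/n)^{(b-\mu)/(4\epsilon)}.$$
For small $\epsilon$ this is $o(p)$, because $p$ decays polynomially. The last assertion of the theorem follows by passing to subsequences. $\square$

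### A.2. Arbitrary Inputs.

**Proof of Lemma 1.** Put $V=nv/p^2$, $L=1+V$, $a=1/(25nL)$ and $d=196L/n$. If $d>1/2$, then $L>n/392$ and we are done. So assume $d\le1/2$.

Write $X_i=F^{-1}(T_i)$ with $T_i$ i.i.d. uniform, and let $Q=P(\cdot\mid S_n>\gamma)$. Under $Q$, each $T_i$ has density $g(F^{-1}(\cdot))/p$. By Cauchy–Schwarz, every bounded $\phi$ satisfies
$$\Big|E_Q\sum_{i\le n}\phi(T_i)-nE\phi(T_1)\Big|\le\sqrt{Vn\operatorname{Var}\phi(T_1)}.\tag{10}$$
In particular, $Q(\max T_i>1-a)\le na+\sqrt{Vna}<1/4$.

Clip the inputs by setting $Y_i=F^{-1}(\min\{\max\{T_i,d\},1-a\})$. Since $Y_i\ge X_i$ when $T_i\le1-a$, we have $Q(\sum Y_i>\gamma)\ge3/4$. Put $\xi_i=Y_i-EY_i$, $\Xi=\sum\xi_i$ and $\sigma^2=E\Xi^2$. We claim that
$$P\Big(\sum Y_i>\gamma\Big)\ge\tfrac14e^{-196L}.\tag{11}$$
If $\sigma=0$, this probability is 1. So assume $\sigma>0$.

We use Harris's inequality, which says that increasing functions of independent variables are nonnegatively correlated. It gives $E_Q\Xi_-\le E\Xi_-\le\sigma$. Together with (10), this yields $E_Q\Xi_+\le\sigma(1+\sqrt V)\le\sigma\sqrt{2L}$. By Markov's inequality under $Q$,
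$$\gamma-nEY_1\le\tfrac43\sigma\sqrt{2L}<2\sigma\sqrt L.$$

The law of $Y_1$ has mass at least $d$ at its minimum and at least $a$ at its maximum. Since its variance is $\sigma^2/n$,
$$-\frac{\sigma}{14\sqrt L}\le\xi_i\le5\sigma\sqrt L.$$
With $\tau=14\sqrt L/\sigma$, the product $\prod_i(1+\tau\xi_i)$ is therefore a probability density. Under it, $\Xi$ has mean $14\sigma\sqrt L$ and variance at most $nE[\xi_1^2(1+\tau\xi_1)]\le71\sigma^2L$. By Chebyshev's inequality, it gives $\{\sum Y_i>\gamma\}$ probability at least $1-71/144>1/2$. The second moment of the density is $(1+196L/n)^n\le e^{196L}$, so Cauchy–Schwarz proves (11).

Finally, $X_i\ge Y_i$ when $T_i\ge d$. Harris's inequality and (11) give
$$p\ge P\Big(\sum Y_i>\gamma,\ \min T_i\ge d\Big)\ge\tfrac14e^{-196L}(1-d)^n\ge\tfrac14e^{-588L}\ge e^{-600L}.\qquad\square$$

**Proof of Theorem 4.** Put $\ell=\log(1/p)$ and $r=n/N$. By (5) and Lemma 1, $v\ge p^2\ell/(Cn)$ for large $n$. Corollary 1 proves sufficiency.

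For the other claims, take $\gamma=-1/2$ and a parameter $\delta\in(0,p]$. Let $F$ put mass $\epsilon$ at $n$, mass $z$ at $0$, and the rest at $-1$, where
$$(1-\epsilon)^n=1-\delta,\qquad z^n=p-\delta.$$
The sum exceeds $\gamma$ exactly when some input equals $n$ or all inputs equal $0$. Thus $p(F)=p$. Let $\mathcal E$ be the event that no observation equals $n$, so that $P(\mathcal E)=(1-\delta)^{1/r}$. We argue along subsequences.

If $N\le n/\sqrt p$, take $\delta=p$. Then $P(\mathcal E)\to1$ and $p^*=0$ on $\mathcal E$, so $U\to1$ in probability.

Otherwise $r<\sqrt p$, so $\sigma:=p\sqrt{r\ell}=o(p)$. We will take $\delta=o(p)$. Given $\mathcal E$, the data are i.i.d. on $\{-1,0\}$ with mass $z_0=z/(1-\epsilon)$ at $0$, and
$$z_0^n=\frac{p-\delta}{1-\delta}=p-\delta+o(\delta).$$
By (5), $z_0$ is bounded away from zero and $1-z_0$ is of order $\ell/n$. Hence $Nz_0(1-z_0)\to\infty$. Apply Lemma 2 to the standardized indicator of $\{0\}$, and expand $p^*=F^*(\{0\})^n$. Conditionally on $\mathcal E$, this gives
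$$p^*=p-\delta+o(\delta)+\sigma'(T^*+o_P(1)),\qquad T^*\Rightarrow\mathcal N(0,2).\tag{12}$$
Here $\sigma'=nz_0^n\sqrt{(1-z_0)/(Nz_0)}\le C_A\sigma$ for large $n$, with $C_A$ depending only on $A$.

Note that $(\sigma/r)^2=Np^2\ell/n$. If this tends to zero, take $\delta=\sqrt{\sigma\min(p,r)}$. Then $\delta=o(\min(p,r))$ and $\sigma=o(\delta)$. Hence $P(\mathcal E)\to1$, and (12) gives $U\to1$ in probability.

If $\sigma/r\to c\in(0,\infty)$, take $\delta=M\sigma$ for a constant $M$. Then $P(\mathcal E)\to e^{-cM}$. By (12), $\limsup E[1-U\mid\mathcal E]\le e^{-c'M^2}$, with $c'>0$ depending only on $A$. For $\eta=2e^{-c'M^2}$, Markov's inequality gives
$$\liminf P(U\ge1-\eta)\ge\tfrac12e^{-cM}.$$
This exceeds $\eta$ for large $M$, so the bootstrap is not calibrated. $\square$

### A.3. Light Tails.

Let $g_G(x)=G^{*(n-1)}((nb-x,\infty))$. In the next two lemmas, $u=u_n$ satisfies $u/n\to s$, and $\theta>0$ is a point of $\mathcal D^\circ$ with $\psi'(\theta)=b-s$. Fix $\theta'>\theta$ in $\mathcal D$. For $\epsilon>0$, put
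$$\omega(y)=e^{\theta y+\epsilon|y|},\qquad\|\phi\|=\sup_y|\phi(y)|/\omega(y).$$
The first lemma is a triangular-array form of the argument of Bahadur and Ranga Rao [2].

**Lemma 4 (Ratio limit).** *If $G_n\Rightarrow F$ and $\int e^{\theta'x}dG_n$ is bounded, then for every $\epsilon>0$,*
$$\big\|g_{G_n}(u+\cdot)/g_{G_n}(u)-e^{\theta\,\cdot}\big\|\to0.$$

*Proof.* The cumulant generating functions $\psi_n$ of $G_n$ converge to $\psi$, with all derivatives, locally uniformly on $(0,\theta')$. Choose $\theta_n\to\theta$ with $(n-1)\psi_n'(\theta_n)=nb-u$. The $\theta_n$-tilts of $G_n$ converge, with all moments, to the $\theta$-tilt of $F$, which is non-lattice.

Let $m_n$ be $\sqrt{2\pi n\psi''(\theta)}$ times the law of the centered sum of $n-1$ tilted variables. By a change of measure, $g_{G_n}(u+y)$ equals a positive factor not depending on $y$ times
$$\int_{(-y,\infty)}e^{-\theta_nx}\,m_n(dx).\tag{13}$$
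The Berry–Esseen theorem gives $m_n([x,x+1])\le C$ for all $x$.

Let $\varphi_n$ be the characteristic function of one centered tilted variable. Then $\varphi_n(t/\sqrt n)^{n-1}\to e^{-\psi''(\theta)t^2/2}$. On each compact set, $|\varphi_n(t)|\le e^{-ct^2}$ for some $c>0$ and all large $n$. Near zero this follows from Taylor's theorem, and elsewhere from uniform convergence to a non-lattice characteristic function.

By Fourier inversion and dominated convergence, $\int k\,dm_n\to\int k\,dx$ for every continuous integrable $k$ with compactly supported Fourier transform. This implies that $m_n$ converges vaguely to Lebesgue measure [6, Chapter 10].

Hence (13) converges to $e^{\theta y}/\theta$, locally uniformly by monotonicity. It is also at most $Ce^{\theta_ny}$ for all $y$. These two facts give the claim. $\square$

The next lemma shows that the sign of $p^*-p$ is decided by a sample mean. It does not require $p^*/p$ to be near 1.

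**Lemma 5 (Reduction to an exponential moment).** *Suppose $c=c_n>0$ satisfies, for some $\epsilon>0$,*
$$c\sum_{k\in\mathbb Z}\omega(k)\min\Big\{\bar F(u+k),\sqrt{\bar F(u+k)/N}\Big\}=O(1).\tag{14}$$
*Then, for a random $D>0$,*
$$p^*-p=D\Big(c\int e^{\theta(x-u)}(F^*-F)(dx)+o_P(1)\Big).$$

*Proof.* Let $G_t=(1-t)F+tF^*$. Integrating the derivative of the polynomial $t\mapsto p(G_t)$ gives the exact identity
$$p^*-p=D_0\int\rho(x-u)\,(F^*-F)(dx),$$
where
$$D_0=n\int_0^1g_{G_t}(u)\,dt>0,\qquad\rho(y)=\frac n{D_0}\int_0^1g_{G_t}(u+y)\,dt.$$
Uniformly in $t$, we have $\sup_x|G_t(x)-F(x)|=o_P(1)$ and $\int e^{\theta'x}dG_t=O_P(1)$. Lemma 4 holds along every sequence of such laws, so it holds uniformly in $t$, in probability. Since $\rho$ is a convex combination of the ratios in Lemma 4, the function $\delta=\rho-e^{\theta\,\cdot}$ satisfies $\|\delta\|=o_P(1)$.

The function $\delta$ depends on the data, so we use monotonicity to bound its integral. Fix an integer $m$. Let $A_j=(u+j/m,u+(j+1)/m]$, and let $d_j$ be the supremum of $|(F^*-F)(A)|$ over intervals $A\subset A_j$. Then
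$$Ed_j\le C\min\Big\{F(A_j),\sqrt{F(A_j)/N}\Big\}.$$
The first bound follows from $d_j\le F^*(A_j)+F(A_j)$. For the second, condition on the number of points in $A_j$ and use the Dvoretzky–Kiefer–Wolfowitz inequality. Do this once for the sample and once for the resample, and then apply Jensen's inequality.

Cauchy–Schwarz within each unit interval and (14) now give
$$c\sum_j\omega(j/m)Ed_j\le C\sqrt m,\tag{15}$$
with $C$ independent of $m$.

The superlevel sets of a nondecreasing function $\phi$ are intervals, so
$$\Big|\int_{A_j}\big(\phi(x-u)-\phi(j/m)\big)\,d(F^*-F)\Big|\le\big(\phi((j+1)/m)-\phi(j/m)\big)d_j.$$
Applying this to $\rho$ and to $e^{\theta\,\cdot}$ gives
$$\Big|\int_{A_j}\delta(x-u)\,d(F^*-F)\Big|\le C(\|\delta\|+1/m)\,\omega(j/m)\,d_j.$$
By (15),
$$E\Big[c\,\Big|\int\delta(x-u)\,d(F^*-F)\Big|\,;\ \|\delta\|\le1/m\Big]\le C/\sqrt m.$$
Let $n\to\infty$ and then $m\to\infty$, and take $D=D_0/c$. $\square$

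**Proof of Theorem 2.** Take $u=0$, $\theta=\theta^*$ and $c=\sqrt N$. Choose $\epsilon\in(0,\theta)$ with $\psi(2\theta+4\epsilon)<\infty$. Then (14) follows from $\bar F(k)\le\min\{1,Ce^{-(2\theta+4\epsilon)k}\}$. Since $e^{\theta X}$ has finite positive variance, Lemmas 5 and 2 give calibration. $\square$

**Proof of Theorem 3.** By passing to subsequences, we may assume $n^{-1}\log N\to\lambda s$ with $s\in[0,\infty]$. Put $s_0=b-b_0>0$.

By (2), $\bar F(\log x)$ is regularly varying with index $-\lambda$. We can therefore choose $u$ with $N\bar F(u)\to1$, and then $u/n\to s$. Potter's bounds and monotonicity give, for every $\epsilon>0$,
$$N\bar F(u+y)\to e^{-\lambda y},\qquad N\bar F(u+y)\le Ce^{-\lambda y+\epsilon|y|}\quad\text{for all }y.\tag{16}$$

*Case 1: $s\ge b-\mu$.* By Cramér's theorem, $g(ns_0)=e^{-nI(b_0)+o(n)}\gg p$. Hence
$$v\ge\bar F(ns_0)\big(g(ns_0)-p\big)^2=e^{-n(\lambda s_0+2I(b_0))+o(n)}.$$
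Jensen's inequality gives $2I(b_0)=\lambda b_0-2\psi(\lambda/2)<\lambda(b_0-\mu)$. Thus $Nv\to\infty$, and Corollary 1 gives calibration.

*Case 2: $s_0\le s<b-\mu$.* The solution of $\psi'(\theta)=b-s$ lies in $(0,\lambda/2]$. Put $a=g(u)=e^{-nI(b-s)+o(n)}$. Since
$$I(b-s)\le I(b_0)<\lambda b/2-\psi(\lambda/2),$$
we can choose $t\in(0,\lambda/2)$ in Lemma 3(2) so that $nB=o(a)$. Then $p=o(a)$ and $(N/n)(p^*-p)=\Delta+o_P(a)$.

Let $\tilde g=\min(g,a)$ and $\tau^2=N\operatorname{Var}\tilde g(X)$. Lemma 4 with $G_n=F$, together with (16), gives
$$NE(g-\tilde g)(X)\le\sum_{k\ge0}g(u+k+1)\,N\bar F(u+k)=O(a).$$
Next, restrict the variance to the intervals $(u-k,u-k+1]$ and use $E\tilde g(X)\le p=o(a)$. For every $K$,
$$\liminf\tau^2/a^2\ge(1-e^{-\lambda})\sum_{k=1}^Ke^{(\lambda-2\theta)k}\ge(1-e^{-\lambda})K.$$
Thus $a=o(\tau)$, and
$$(N/n)(p^*-p)=\sum_i\big(\tilde g(X_i^*)-E\tilde g(X)\big)+o_P(\tau).$$
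The summands are bounded by $a=o(\tau)$, so Lemma 2 gives calibration.

*Case 3: $s<s_0$.* Now $\lambda/2<\theta<\lambda$. By (16), condition (14) holds with $c=N$ and small $\epsilon$: use the square-root term for $k<0$ and the other term for $k\ge0$. Put $Y=e^{\theta(X-u)}$. Lemma 5 gives
$$p^*-p=D(Z_N+o_P(1)),\qquad Z_N=\sum_i\big(e^{\theta(X_i^*-u)}-EY\big).$$

We identify the limit as in [1, 11]. By (16), $NP(Y>y)\to y^{-\alpha}$. For each $\epsilon>0$, the transformed data points above $\epsilon$ therefore converge to the points of $\Pi$ above $\epsilon$. Their multiplicities in any fixed number of independent resamples converge to independent Poisson(1) variables. Karamata's theorem gives
$$NE[Y;Y>\epsilon]\to\int_\epsilon^\infty y\,\nu(dy),\qquad NE[Y^2;Y\le\epsilon]\to\frac{\alpha\epsilon^{2-\alpha}}{2-\alpha}.$$
By (6), the centered contribution of the points below $\epsilon$ vanishes as $n\to\infty$ and then $\epsilon\to0$.

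Hence the values of $Z_N$ from $m$ independent resamples converge jointly to $m$ copies of $Z$ that are independent given $\Pi$. Furthermore, for $t\ge0$,
$$\log Ee^{-tZ}=E\int(e^{-tW_1y}-1+tW_1y)\,\nu(dy)=aE[W_1^\alpha]\,t^\alpha,$$
where now $a=\int(e^{-y}-1+y)\,\nu(dy)$. So $Z$ is a centered $\alpha$-stable variable with only positive jumps. Such a variable has a density and satisfies $P(Z<0)=1/\alpha$, by Zolotarev's formula [5, Chapter VIII].

The moment $EU^m$ is the probability that $m$ independent resamples all give $p^*<p$. It therefore converges to $EU_\alpha^m$. This proves $U\Rightarrow U_\alpha$ and $EU_\alpha=1/\alpha>1/2$, so the bootstrap is not calibrated.

*Proof of (3).* Rescaling the points does not change the sign of $Z$. We may thus replace $\nu$ by $\tau\nu$, for any $\tau>0$, without changing the law of $U_\alpha$. Let $\Sigma=\int y\,d(\Pi-\tau\nu)$ be the compensated sum of the points, and put
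$$H=\Sigma+\sum_k(e^{y_k}-1-y_k).$$
Fatou's lemma gives $1-U_\alpha\le E[e^Z\mid\Pi]\le e^H$.

Define $d\tilde P=e^{-\Sigma-a\tau}dP$. Under $\tilde P$, the process $\Pi$ is Poisson with intensity $\tau e^{-y}\nu(dy)$. Differentiating $\int(e^{-ty}-1+ty)\,d\nu=at^\alpha$ at $t=1$ gives $\int y(1-e^{-y})\,d\nu=\alpha a$. Consequently
$$\tilde E\Sigma=-\alpha a\tau,\qquad\tilde EH=-\alpha a\tau+\tau\int(1-e^{-y}-ye^{-y})\,d\nu=-a\tau.$$
Under $\tilde P$, the pair $(\Sigma,H)$ has the law of an integrable Lévy process at time $\tau$. By the law of large numbers, the event
$$\{H<-(1-\epsilon)a\tau,\ \Sigma>-(\alpha+\epsilon)a\tau\}$$
has $\tilde P$-probability at least $1/2$ for large $\tau$. Changing measure back,
$$P\big(1-U_\alpha<e^{-(1-\epsilon)a\tau}\big)\ge\tfrac12e^{-(\alpha-1+\epsilon)a\tau}.$$
Since $\epsilon>0$ is arbitrary, (3) follows. $\square$
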